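# Sharp Width Exponents for Online Learning with ReLU Networks: 1/6 for Gradient Descent, 3/10 for the Two-Layer Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Minasyan, Lee and Hazan reduce online learning of ReLU networks of width $m$ to online convex optimization, at the price of a regret term of order $m^{-1/6}T$. This term enters their analysis as the error of linearizing the network.

We show that online gradient descent does incur this term, at every fixed depth, for every step size schedule and every horizon. We then show that linearization is not what makes it so large. For two-layer networks, the same algorithm run on the tangent model competes with the same *nonlinear* benchmark at a price of $m^{-3/10}T$, up to logarithms, and the exponent $3/10$ is sharp. In the worst case, a wide two-layer ReLU network is therefore a polynomially worse online learner of its own class than its linearization is.

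## 1 Introduction

Chen et al. (2021) study online learning against ReLU networks whose weights lie within distance $R$ of a Gaussian initialization. On this ball, convex losses of the output are nearly convex in the weights. Any algorithm for online convex optimization (OCO) thus keeps its regret bound, up to an additive $\tilde O(R^{4/3}\sqrt m\,T)$. Their expressivity guarantee sets $R\approx m^{-1/2}$, so average regret $\varepsilon$ calls for width $\varepsilon^{-6}$.

The additive term could come from a loose analysis, from a real distance between the network class and its linearization, or from a failure of the optimizer. Our contributions separate these explanations.

- **Gradient descent attains the term.** At every fixed depth, projected online gradient descent (OGD) has regret $\Omega(R^{4/3}\sqrt m\,T)$ on an oblivious sequence with two inputs and linear losses. Neither tuning the step sizes nor moderately enlarging the ball helps (Theorem 3.1).
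- **The two classes are much closer than this.** Every two-layer network in the ball is uniformly within $\tilde O(R^{8/5}\sqrt m)$ of a tangent model of radius $\tilde O(R)$. An explicit example in four dimensions matches this bound (Theorem 3.2).
- **Other standard optimizers fail too.** For two-layer networks, the $m^{-1/6}$ bound covers all methods that move in the span of their gradients, as well as undamped AdaGrad and Adam (Theorem 4.1).
- **The same holds in control.** The exponent $1/6$ is tight for the episodic controller of Chen et al. (Corollary 6.1).

### 1.1 The linearization gap

Let $f(\theta;x)$ be a scalar network, $\theta_1$ its initialization, and $B(R)$ the Frobenius ball around $\theta_1$. The *tangent model* is
$$f^{\rm lin}(\theta;x)=f(\theta_1;x)+\langle\nabla f(\theta_1;x),\theta-\theta_1\rangle .$$
The usual analysis compares $f$ and $f^{\rm lin}$ at the same parameter. A learner only needs *some* tangent model to be close to the comparator.

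**Definition 1.1.** The *linearization gap* is
$$\mathrm{Gap}(R,\bar R)=\sup_{\theta\in B(R)}\ \inf_{\theta'\in B(\bar R)}\ \sup_{\|x\|=1}|f(\theta;x)-f^{\rm lin}(\theta';x)|.$$

The Taylor error $R^{4/3}\sqrt m$ arises from moving neurons toward a hyperplane in weight space. It turns out that tangent models can imitate such moves, and also moves toward subspaces of codimension two. They first fail in codimension three, which produces the exponent $8/5$.

### 1.2 Related work

**Linearization of wide networks.** The $R^{4/3}$ estimate comes from the activation-flip counting of Allen-Zhu et al. (2019). Cao and Gu (2019) and Gao et al. (2019) combined it with online arguments, and Chen et al. (2021) extended this to general OCO algorithms. Our expansions and sparse matrix bounds in Appendix B adapt these techniques. Deb et al. (2023) obtain logarithmic regret for smooth activations, at a width polynomial in $T$.

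**Lower bounds.** Ji and Telgarsky (2020) and Munteanu et al. (2022) bound from below the width needed to separate data. Daniely et al. (2025) and Doron-Arad et al. (2026) give information-theoretic online bounds for networks. Deterministic learners have linear regret on general nonconvex losses (Suggala and Netrapalli, 2020). None of these results determines the width term above. The closest mechanism to ours is that of Holzmüller and Steinwart (2020), where the kinks of a shallow network fail to reach the data.

**Networks versus kernels.** The familiar separations favor the network (Yehudai and Shamir, 2019; Ghorbani et al., 2019). Our upper bound on the gap is a nonsmooth, quantitative form of the link between Wasserstein robustness and gradient norms (Gao, Chen and Kleywegt, 2017). Its proof uses a variant of volume sampling (Deshpande et al., 2006). Radial bumps represented by ReLU mixtures, like the one in Lemma 4.3, were studied by Ongie et al. (2020).

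## 2 Preliminaries

### 2.1 Networks

We use the architecture of Chen et al. With $\sigma(z)=\max(z,0)$ and $x\in\mathbb R^p$,
$$x^0=Ax,\qquad x^h=\sigma(\theta^hx^{h-1})\quad(1\le h\le H),\qquad f(\theta;x)=a^\top x^H .$$
The matrices $\theta^h\in\mathbb R^{m\times m}$ are trained, starting from $\theta_1=(W^1,\dots,W^H)$. The entries of $A$ and $W^h$ are $\mathcal N(0,2/m)$, those of $a$ are $\mathcal N(0,1)$, and all are independent. Gradients use $\sigma'(0)=0$. We call $H=1$ the two-layer case.

For $d$ outputs there is one such network per coordinate, and $B(R)$ is the product of their balls. Norms are Euclidean for vectors, Frobenius for parameter displacements and gradients, and operator norms for other matrices. Constants $c,C>0$ depend only on $H$ and may change between lines.

### 2.2 Online learning

In round $t$ the learner picks $\theta_t\in B(\bar R)$. It then receives a unit input $x_t$ and a convex $L$-Lipschitz loss $\ell_t$. Its prediction $\hat y_t$ is $f(\theta_t;x_t)$, or $f^{\rm lin}(\theta_t;x_t)$ if it uses the tangent model. The benchmark is always the nonlinear class:
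$$\mathrm{Regret}_T=\sum_t\ell_t(\hat y_t)-\min_{\theta\in B(R)}\sum_t\ell_t(f(\theta;x_t)).$$
OGD starts at $\theta_1$, takes gradient steps of size $\eta_t$, and projects onto $B(\bar R)$.

Lemma 5.2 of Chen et al. assumes $\bar R=R\le O(H^{-6}\log^{-3}m)$ and $mR^{2/3}H\ge\Omega(p\log(1/R)+\log d)$. It shows that with high probability, OGD on the network with suitable steps satisfies
$$\mathrm{Regret}_T\le CL\sqrt{dm}\,\big(R\sqrt T+R^{4/3}T\sqrt{\log m}\big).\tag{2.1}$$

## 3 Main results

**Theorem 3.1.** Let $H\ge1$, $p\ge2$, $R\le c$ and $R\le\bar R\le R^{0.97}$. With probability at least $1-Cd\exp(-cmR^{2/3})$, the following holds. For every $T\ge2$ and every schedule $\eta_1,\dots,\eta_T\ge0$, there is a sequence with two distinct inputs and linear losses on which OGD on the network has
$$\mathrm{Regret}_T\ge cL\sqrt{dm}\,R^{4/3}\,T .$$
The sequence depends on the schedule but not on the initialization.

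At fixed depth, this matches the linear term of (2.1) up to $\sqrt{\log m}$. Chen et al. take $R\asymp k^3\log m/(\gamma\sqrt m)$ to obtain interpolation dimension $k$ at separation $\gamma$. The lower bound is then $\Omega(L\sqrt d\,k^4\gamma^{-4/3}m^{-1/6}T)$, with the same exponents as the linear term of their main theorem. Our two inputs are at distance of order $R^{2/3}$, which their theorem permits.

**Theorem 3.2.** Let $H=d=1$ and $m^{-1/2}\le R\le c(p+\log m)^{-5/2}$. Each of the following holds with probability at least $1-C/m$.

(a) For $\bar R=CR\log^2m$,
$$\mathrm{Gap}(R,\bar R)\le C\sqrt m\,R^{8/5}\log^3m .$$
Hence any OCO algorithm run on the tangent model has $\mathrm{Regret}_T$ at most its OCO regret plus $CL\sqrt m\,R^{8/5}T\log^3m$. For OGD the total is $\tilde O\big(L\sqrt m(R\sqrt T+R^{8/5}T)\big)$.

(b) For $p\ge4$ and any fixed $\bar R\in[R,R^{0.97}]$,
$$\mathrm{Gap}(R,\bar R)\ge c\sqrt m\,R^{8/5}(R/\bar R)^2 .$$
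Moreover, on some i.i.d. sequence, every learner using the tangent model has expected regret at least $LT$ times this lower bound.

To compare the two theorems, take $H=d=1$, fixed $p\ge4$, $R=m^{-1/2}\,\mathrm{polylog}(m)$ and $\bar R=CR\log^2m$. With the same algorithm, ball and benchmark, we get:

| Model trained by OGD | Worst-case average regret as $T\to\infty$ | Width for average regret $\varepsilon$ |
|---|---|---|
| Network | $\tilde\Theta(m^{-1/6})$ | $\tilde\Theta(\varepsilon^{-6})$ |
| Tangent model | $\tilde\Theta(m^{-3/10})$ | $\tilde\Theta(\varepsilon^{-10/3})$ |

## 4 Two-layer networks

Assume the hypotheses of Theorem 3.2. Write $A=O\Sigma$, with $O$ an isometry and $\Sigma=(A^\top A)^{1/2}$. Except with probability $2e^{-cm}$, the spectrum of $\Sigma$ lies in $[1,2]$, and we condition on such an $A$.

Let $w_j$ and $u_j$ be the images of the $j$-th rows of $\theta_1$ and $\theta-\theta_1$ under $\sqrt{m/2}\,O^\top$. The $w_j$ are i.i.d. $\mathcal N(0,I_p)$. Write $\hat{\mathbb E},\hat{\mathbb P}$ for averages over $j\in[m]$. Then
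$$f(\theta;x)=\sqrt{2m}\,\|\Sigma x\|\;\psi\Big(u;\frac{\Sigma x}{\|\Sigma x\|}\Big),\qquad \psi(u;x)=\hat{\mathbb E}\,a\,\sigma(\langle w+u,x\rangle).$$
The same relation links the tangent models $f^{\rm lin}$ and $\psi^{\rm lin}$, and $B(R)$ maps onto $\{\hat{\mathbb E}\|u\|^2\le R^2/2\}$. It therefore suffices to study $\psi$.

For a signed measure $\nu$ on the sphere, with total variation $\|\nu\|$, define
$$V(w)=\int\sigma(\langle w,x\rangle)\,d\nu,\qquad \nabla V(w)=\int\mathbf 1[\langle w,x\rangle>0]\,x\,d\nu .$$
Put $N^2=\mathbb E\|\nabla V\|^2$ and $\hat N^2=\hat{\mathbb E}\,a^2\|\nabla V\|^2$. Testing the two models against $\nu$ gives
$$\int(\psi(u)-\psi(0))\,d\nu=\hat{\mathbb E}\,a\,[V(w+u)-V(w)],\qquad \max_{\hat{\mathbb E}\|u\|^2\le s^2}\int(\psi^{\rm lin}(u)-\psi(0))\,d\nu=s\hat N.\tag{4.1}$$
So we must compare the gradient of $V$ with its oscillation
$$O_r(w)=r^{-1}\sup_{\|u\|\le r}|V(w+u)-V(w)|.$$
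Call $\nu$ *admissible* if it is finitely supported and $\|\nu\|\le1$. In that case $V$ is 1-Lipschitz. Let $\varrho=R^{-2/5}$, and let $\mathcal R$ be the set of scales $2^{-i}R^{2/5}$, $i\ge0$, that are at least $R^2$.

**Proof structure.** Theorem 3.2 has three ingredients.

1. **Oscillation:** the gradient controls $O_r$, except where three independent kinks nearly meet (Lemma 4.1).
2. **Sampling:** this passes to finite width, uniformly in $\nu$ (Lemma 4.2).
3. **A bump:** the exception does occur (Lemma 4.3).

**Lemma 4.1.** For admissible $\nu$, $r\in\mathcal R$, $t>0$ and $w\sim\mathcal N(0,I_p)$,
$$\mathbb P(O_r>t,\ \|w\|\le\varrho)\le C\,\frac{N^2\log m+m^{-2}}{t^2}+C\,\frac{r^3}{t^3}.$$

**Lemma 4.2.** Let $D=Cp^2\log m/m$. With probability at least $1-C/m$, for all admissible $\nu$, $r\in\mathcal R$ and $t\in(0,1]$,
$$\hat{\mathbb P}(O_r>t)\le2\,\mathbb P(O_r>t/8,\ \|w\|\le\varrho)+D/t^2,$$
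$$\mathbb P(\|\nabla V\|>t)\le C\,\hat{\mathbb P}(\|\nabla V\|>t/8,\ |a|\ge1)+D/t^2 .$$

**Lemma 4.3.** Let $p\ge4$ and $0<\delta<1$. Write $y$ for the first three coordinates of $w$ and $b$ for the fourth. There is a signed measure with $\|\nu\|\le C$ such that $V$ and $\nabla V$ vanish when $\|y\|>2\delta|b|$, and $V=2\delta|b|$ when $y=0$.

**Other OCO algorithms on the network.** Let $\mathcal G_j$ list the $j$-th rows of the gradients seen so far, and let $\Delta_j$ be the $j$-th row of $\theta_t-\theta_1$. Call an algorithm *balanced* if at all times:

- $\mathcal G_j=0$ implies $\Delta_j=0$;
- $\mathcal G_j=\beta\mathcal G_i$ with $\beta>0$ implies $\|\Delta_j\|\le\max(1,\beta)\|\Delta_i\|$.

Every method with $\theta_t-\theta_1$ in the span of past gradients is balanced, since it has $\Delta_j=\beta\Delta_i$. This includes adaptive step sizes, momentum, full-matrix AdaGrad and the online Newton step. Diagonal AdaGrad and Adam with no damping constant ($0/0=0$) and Euclidean projection are balanced too, since they have $\Delta_j=\Delta_i$.

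**Theorem 4.1.** Let $H=d=1$, with the hypotheses and probability of Theorem 3.1. There is a fixed distribution on two examples such that, on i.i.d. draws from it, every balanced algorithm on the network has expected regret at least $cL\sqrt m\,R^{4/3}T$ for all $T$.

## 5 Deep networks

We turn to Theorem 3.1 and work with one output coordinate. Set
$$\tau=R^{2/3},\qquad\delta=\epsilon\tau,\qquad\lambda=\delta^{-1/20},\qquad\Gamma=\sqrt\delta/\lambda^3,\qquad\Lambda=16\,\delta^{3/2}\lambda^2 .$$
Here $\epsilon$ is a small constant depending on $H$. The constants in the lemmas below do not depend on $\epsilon$, and $R$ is taken small after $\epsilon$ is fixed. In particular $\bar R\le\delta^{3/2}\lambda$.

The two inputs are, up to normalization, $\xi_s=e_1+s\delta e_2$ for $s\in\{0,1\}$. Define
$$\phi_s(\Delta)=f(\theta_1+\Delta;\xi_s)/\sqrt m,\qquad F=\phi_1-\phi_0,\qquad\bar g=\nabla\phi_0(0).$$
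Call $\Delta$ *fresh* if it lies within $\delta^{3/2}$ of the line $\mathbb R\bar g$.

**Proof structure.**

1. **Comparator:** switching on about $\tau m$ inactive neurons lowers $F$ by order $\delta\tau$ (Lemma 5.1).
2. **Trap:** from a fresh point, gradient steps flip only $O(\delta m)$ neurons for a long time, so $F$ changes by only $O(\delta^2)$ (Lemma 5.2).
3. **Reset:** errors passed between layers may accumulate, but the adversary can cheaply erase them using the projection (Lemma 5.3).

The three lemmas hold on one event of probability at least $1-Ce^{-c\delta m}$.

**Lemma 5.1.** Some $\Delta^*$ with $\|\Delta^*\|\le R$ has $F(\Delta^*)\le F(0)-c\delta\tau$.

**Lemma 5.2.** Let $\Delta_0,\dots,\Delta_n$ have norm at most $\bar R$, with $\Delta_0$ fresh. Suppose
$$\Delta_{t+1}=\pi_t\Delta_t-\chi_t\nabla\phi_{s_t}(\Delta_t),\qquad\pi_t\in[0,1],\qquad\sum_t|\chi_t|\le\Gamma .$$
Then $|F(\Delta_t)-F(0)|\le C\delta^2$ for all $t\le n$.

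**Lemma 5.3.** From any point of the ball, OGD steps on the loss $-\phi_0$ with total step size at least $\Lambda$ end at a fresh point.

## 6 Online episodic control

The controller of Chen et al. (their Algorithm 2) feeds the network the normalized vector $(w_{k-1},\dots,w_1,0,\dots,0,k)$ at step $k$ of an episode, where the $w_i$ are disturbances. It takes one OGD step per episode. Let $d_u$ be the control dimension and $L_c$ the Lipschitz constant of the costs.

**Corollary 6.1.** Suppose episodes have at least two steps and disturbances of norm at most 1 are allowed. Under the hypotheses and probability of Theorem 3.1 with $d=d_u$, every schedule admits an instance with episodic regret at least $cL_c\sqrt{d_um}\,R^{4/3}T$.

*Proof.* Set the system matrices to zero. To simulate a round with input $\xi_s/\|\xi_s\|$ and loss $\ell_t$, take $w_1=2s\delta e_1$ and let the cost at step 2 be $\ell_t$ of the control. All other disturbances and costs vanish. Up to a permutation of coordinates, the network's input at step 2 is $\xi_s/\|\xi_s\|$, so Theorem 3.1 applies. ∎

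At the radius of their Theorem 6.1, this is $\Omega(m^{-1/6}T)$.

## 7 Conclusion and future work

The exponent $1/6$ of Chen et al. is optimal for their algorithm at every fixed depth. For two-layer networks it reflects a failure of optimization, since the tangent model attains exactly $3/10$ against the same benchmark.

Theorems 3.2 and 4.1 are proved only for $H=1$, and we have not tracked the dependence on depth. What is the linearization gap for $H\ge2$? Can an i.i.d. sequence trap OGD on a deep network forever, without resets?

## Appendix A. Proofs for Section 4

The hypothesis on $R$ gives $C(p+\log m)\le\varrho\le m^{1/5}$. Hence $m$ is large, $\mathbb P(\|w\|>\varrho)\le m^{-2}$, and $Rp/\sqrt m\le R^{8/5}$. Theorem 4.1 uses the tools of Appendix B and is proved there.

**Proof of Theorem 3.2(a).** Work on the event of Lemma 4.2. Assume also that $\max_j|a_j|\le2\sqrt{\log m}$, which fails with probability at most $2/m$.

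Fix an admissible $\nu$. Integrating the second inequality of Lemma 4.2 against $2t\,dt$ over $[m^{-1/2},1]$ gives $N^2\le C\hat N^2+CD\log m$. The first inequality and Lemma 4.1 then give
$$\hat{\mathbb P}(O_r>t)\le\frac{S^2}{t^2}+\frac{Cr^3}{t^3},\qquad S=C\hat N\sqrt{\log m}+\frac{Cp\log^{3/2}m}{\sqrt m}.$$

Let $\hat{\mathbb E}\|u\|^2\le R^2$. We bound $\hat{\mathbb E}|V(w+u)-V(w)|$ by grouping neurons according to $\|u_j\|$. Those with $\|u_j\|\le R^2$ contribute at most $R^2$. Those with $\|u_j\|>R^{2/5}$ contribute at most $R^2/R^{2/5}=R^{8/5}$.

For $r\in\mathcal R$, the neurons with $r/2<\|u_j\|\le r$ form a fraction at most $\mu=4R^2/r^2$. They contribute at most
$$r\int_0^\infty\min\Big(\mu,\ \frac{S^2}{t^2}+\frac{Cr^3}{t^3}\Big)dt\le Cr\big(S\mu^{1/2}+r\mu^{2/3}\big)\le C\big(RS+R^{4/3}r^{2/3}\big).$$
There are $O(\log m)$ scales, and $\sum_rR^{4/3}r^{2/3}\le CR^{8/5}$. Multiplying by $\max_j|a_j|$ yields
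$$\int(\psi(u)-\psi(0))\,d\nu\le CR\hat N\log^2m+E,\qquad E=CR^{8/5}\log^3m .$$
By (4.1), with $\bar R=CR\log^2m$, every admissible $\nu$ therefore satisfies
$$\min_{\hat{\mathbb E}\|u'\|^2\le\bar R^2/2}\int(\psi(u)-\psi^{\rm lin}(u'))\,d\nu\le E .$$

On any finite set of inputs, the minimax theorem gives one $u'$ with $|\psi(u;x)-\psi^{\rm lin}(u';x)|\le E$ throughout the set. Each $x$ imposes a closed constraint on a compact ball, so one $u'$ works for all $x$. This bounds the gap.

The regret claims follow because the losses are convex in the tangent parameters and $L$-Lipschitz in the prediction, and $\|\nabla f(\theta_1;x)\|\le2\|a\|=\tilde O(\sqrt m)$. ∎

**Proof of Theorem 3.2(b).** Put $r=R^{2/5}$ and $\delta=c'r(R/\bar R)^2$, with a small constant $c'<1/8$. Take $\nu$ from Lemma 4.3. Note that $mr^3\ge m\delta^3\ge c'^3m^{0.31}$.

The event $\|y\|\le2\delta|b|$ has probability at most $C\delta^3$, so
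$$\mathbb E\exp\big(a^2\,\mathbf 1[\|y\|\le2\delta|b|]/4\big)\le1+C\delta^3 .$$
Hence $\hat N^2\le C\delta^3$, except with probability $e^{-m\delta^3}$. By (4.1), every tangent model gains at most $C\bar R\delta^{3/2}=C\sqrt{c'}\,\delta r^3$ against $\nu$.

Except with probability $e^{-cmr^3}$, at least $cr^3m$ neurons satisfy $r/2\le\|y_j\|\le r$, $1\le b_j\le2$ and $a_j\ge1$. Choose between $cr^3m$ and $r^3m/2$ of them, and move each to $y=0$. This costs $\hat{\mathbb E}\|u\|^2\le r^5/2=R^2/2$. Each chosen neuron raises $V$ from $0$ to at least $2\delta$, so the network gains at least $c\delta r^3$.

For small $c'$, every $u'$ in the learner's ball thus satisfies
$$\int(\psi(u)-\psi^{\rm lin}(u'))\,d\nu\ge c\delta r^3=cc'R^{8/5}(R/\bar R)^2 .$$
Since $\|\nu\|\le C$, the gap bound follows.

For the regret bound, draw $x'$ from $|\nu|/\|\nu\|$. Present the unit vector $x\propto\Sigma^{-1}x'$ with the loss $\hat y\mapsto-L\,\frac{d\nu}{d|\nu|}(x')\,\hat y/\|\Sigma x\|$. The expected regret in each round is at least $L\sqrt{2m}/\|\nu\|$ times the last bound. ∎

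**Proof of Lemma 4.1.** Let $d\mu_w(x)=e^{-|\langle w,x\rangle|/r}\,d|\nu|(x)$.

*Step 1: reduction to a subspace.* The function $t\mapsto\sigma(s+t)-\sigma(s)-\sigma'(s)t$ is 1-Lipschitz, and it vanishes on $[-r,r]$ when $|s|>r$. So for $\|u\|\le r$ and any subspace $E$ with orthogonal projection $P_E$,
$$|V(w+u)-V(w+P_Eu)|\le r\|\nabla V(w)\|+e\,r\int\mathrm{dist}(x,E)\,d\mu_w .\tag{A.1}$$

*Step 2: oscillation in two dimensions.* Let $h$ be 1-Lipschitz on a planar disc of radius $r$. Its value at a point $u$ differs from its mean by at most $C\int\|\nabla h(y)\|/\|y-u\|\,dy$ (Gilbarg and Trudinger, Lemma 7.16). Split this integral at $\|y-u\|=r/m$ and apply Cauchy–Schwarz to the outer part. For $\dim E=2$ we obtain
$$\frac{|V(w+P_Eu)-V(w)|}r\le\frac Cm+C\sqrt{\log m}\,\big(\mathbb E_y\|\nabla V(w+y)\|^2\big)^{1/2},\tag{A.2}$$
where $y$ is uniform in the radius-$r$ ball of $E$. For $\dim E\le1$ the same bound is immediate.

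*Step 3: choice of subspace.* Let $v_0=1$ and $v_k(w)=\int\mathrm{vol}(x_1,\dots,x_k)\,d\mu_w^{\otimes k}$, where vol is the $k$-dimensional volume of the parallelepiped. Whether $v_k(w)>0$ does not depend on $w$.

For each $k\le2$ with $v_k>0$, draw $\mathbf x=(x_1,\dots,x_k)$ from the law $\pi_k(\cdot\mid w)=\mathrm{vol}\cdot\mu_w^{\otimes k}/v_k(w)$, and let $E_k$ be its span. Volume is base times height, so
$$\mathbb E_{\mathbf x}\int\mathrm{dist}(x,E_k)\,d\mu_w=v_{k+1}/v_k .$$
Either one of these ratios is zero, or there are three of them and their product is $v_3$. In both cases the smallest is at most $v_3^{1/3}$.

Put $Z_k(w)=\mathbb E_{\mathbf x}\mathbb E_y\|\nabla V(w+y)\|^2$, so that $Z_0=\|\nabla V\|^2$. Averaging (A.1) and (A.2) over $\mathbf x$, for the best $k$, gives
$$O_r\le\frac Cm+C\sqrt{\log m}\,\Big(\sum_kZ_k\Big)^{1/2}+e\,v_3^{1/3}.\tag{A.3}$$

*Step 4: moments.* Shifting $w$ by a vector $y$ of norm at most $r$ changes the weights of $\mu_w$ by a factor of at most $e$. Hence $\pi_k(\mathbf x\mid w)\le e^4\pi_k(\mathbf x\mid w+y)$. For $\|w\|\le\varrho\le1/r$, the Gaussian density satisfies $\varphi(w)\le e^2\varphi(w+y)$. Substituting $w'=w+y$ for each fixed $\mathbf x$ and $y$,
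$$\mathbb E\big[Z_k\mathbf 1_{\|w\|\le\varrho}\big]\le e^6\sum_{\mathbf x}\int\pi_k(\mathbf x\mid w')\|\nabla V(w')\|^2\varphi(w')\,dw'=e^6N^2 .$$
The vector $(\langle w,x_i\rangle)_{i\le3}$ has density at most $1/\mathrm{vol}(x_1,x_2,x_3)$. The volumes cancel, so $\mathbb Ev_3\le(2r)^3$. Markov's inequality applied to (A.3) finishes the proof. ∎

**Proof of Lemma 4.2.** It suffices to treat dyadic $t\in[m^{-1/2},1]$, with $t/4$ in place of $t/8$. For smaller $t$ the claims are trivial.

The functions $x\mapsto\mathbf 1[\langle w,x\rangle>0]\langle v,x\rangle$, indexed by $w$ and unit $v$, are bounded by 1. Their $L^2$ covering numbers are at most $(C/\varepsilon)^{Cp}$ under every probability measure. Sample $n=\lceil Cp/t^2\rceil$ signed atoms of $\nu$. By Dudley's entropy bound, some sample gives
$$V'(w)=\frac1n\sum_is_i\,\sigma(\langle w,x_i\rangle),\quad s_i\in\{0,\pm1\},\qquad\sup_w\|\nabla V-\nabla V'\|\le t/10 .$$
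In particular $V-V'$ is $(t/10)$-Lipschitz.

Round each $x_i$ to a point $x_i''$ of a fixed $m^{-5}$-net of the sphere. The resulting function $V''$ belongs to a fixed family of size $\exp(Cp^2t^{-2}\log m)$. Since $r\ge1/m$, its oscillation satisfies $|O_r-O_r''|\le t/5$ on $\{\|w\|\le\varrho\}$.

Let $\Omega$ be this ball with the slabs $|\langle w,x_i''\rangle|\le m^{-4}$ removed. Then $\mathbb P(\Omega^c)\le2/m$. Rounding changes no activation on $\Omega$, so $\|\nabla V-\nabla V''\|\le t/5$ there.

For each $t$, $r$ and $V''$, consider the two sets
$$\{O_r''>t/2,\ \|w\|\le\varrho\},\qquad\{\|\nabla V''\|>t/2,\ w\in\Omega,\ |a|\ge1\}.$$
By the multiplicative Chernoff bound and a union bound, with probability $1-C/m$ all these sets satisfy $\hat{\mathbb P}\le2\mathbb P+D/t^2$ and $\mathbb P\le2\hat{\mathbb P}+D/t^2$, and every $\|w_j\|$ is at most $\varrho$. The approximation bounds turn these into the two claims, after enlarging the constant in $D$. The second claim also uses that $\{|a|\ge1\}$ has constant probability and is independent of $w$. ∎

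**Proof of Lemma 4.3.** Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^3$, and put $h_s(w)=\mathbb E|\langle y,\vartheta\rangle+sb|$ for $0\le s\le2$. Since $|z|=\sigma(z)+\sigma(-z)$, this is a ReLU mixture of bounded mass.

The variable $\langle y,\vartheta\rangle$ is uniform on $[-\|y\|,\|y\|]$. Hence $h_s=s|b|$ at $y=0$, and
$$h_s=\frac{\|y\|}2+\frac{s^2b^2}{2\|y\|}\qquad\text{for }\|y\|>s|b| .$$
Take $V=4h_\delta-3h_0-h_{2\delta}$. Both terms cancel when $\|y\|>2\delta|b|$, and $V=2\delta|b|$ at $y=0$. For $y\ne0$ the measure puts no mass on $w^\perp$, so $\nabla V$ is the ordinary gradient and vanishes on the same open set. ∎

## Appendix B. Proofs for Section 5

We may assume that $\delta m$ is large, since otherwise the probability bounds are vacuous.

Index vectors by all $Hm$ neurons, with superscripts for layers and subscripts for restriction to a set. Let $\bar z$ and $\bar x^h$ be the preactivations and activations at $\Delta=0$ on input $\xi_0$. Let $\mathbf D=\mathrm{diag}(\mathbf 1[\bar z>0])$, with blocks $D^h$. Let $\mathbf W$ have blocks $W^h$ in positions $(h,h-1)$ for $h\ge2$, and zeros elsewhere. Define
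$$G=(I-\mathbf{WD})^{-1},\quad M=G\mathbf W,\quad U\Delta=(\Delta^h\bar x^{h-1})_h,\quad J=GU,\quad K=JJ^\top,$$
$$\alpha=(0,\dots,0,a/\sqrt m),\quad\iota=(W^1Ae_2,0,\dots,0),\quad b=(I-\mathbf W^\top\mathbf D)^{-1}\alpha,\quad v=G\iota .$$
Each inverse is a geometric series with $H$ terms, and $\bar g=J^\top\mathbf D\alpha$. Give neuron $j$ the weight
$$\omega_j=|b_j|+|v_j|+|(J\bar g)_j|+m^{-1/2}.$$
Let $z(\Delta,s)$ be the preactivations at $\Delta$ on input $\xi_s$. The set of *flipped* neurons is
$$\mathrm{fl}(\Delta,s)=\{j:\mathbf 1[z_j(\Delta,s)>0]\ne\mathbf 1[\bar z_j>0]\}.$$
We use two auxiliary lemmas, proved in Section B.1.

**Lemma B.1.** With probability at least $1-Ce^{-c\delta m}$:

- **(E1)** $\|W^h\|,\|Ae_2\|,\|\alpha\|\le C$; $\ 1\le\|\bar x^h\|\le2$ for $h<H$; and $\|\bar g\|\ge1/2$.
- **(E2)** Every set $S$ of neurons has $\|\omega_S\|\le C\sqrt\delta+\|\bar z_S\|/(2\delta)$.
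- **(E3)** If $|S|,|S'|\le\delta\lambda^3m$, then $\|M_{S'S}\|\le\kappa:=\sqrt\delta\lambda^2$. If the sets are also disjoint, then $\|K_{S'S}\|\le\kappa$.
- **(E4)** At least $c\tau m$ neurons of layer $H$ have $\sqrt m\bar z_j\in[-\tau,-\tau/2]$, $\sqrt mv_j\in[1,2]$ and $a_j\in[-2,-1]$.

**Lemma B.2.** On this event, let $\|\Delta\|\le\bar R$, $z=z(\Delta,s)$ and $\rho=\sigma(z)-\mathbf Dz$.

(i) $z-\bar z=s\delta v+J\Delta+M\rho+r$, where $r$ is $C\delta$-Lipschitz in $\Delta$ and vanishes at $\Delta=0$.

(ii) $\rho$ is supported on $\mathrm{fl}(\Delta,s)$, with $\|\rho\|\le C\delta^{3/2}\lambda$ and $\|\omega_{\mathrm{fl}(\Delta,s)}\|\le C\sqrt\delta\lambda$.

(iii) $\nabla\phi_s(\Delta)=\bar g+J^\top e+O(\delta)$, where $e$ is supported on $\mathrm{fl}(\Delta,s)$ and $\|e\|\le C\sqrt\delta\lambda$. Consequently, with $\zeta=C\sqrt\delta\lambda\le1/4$, we have $\|\nabla\phi_s-\bar g\|\le\zeta$, and $\phi_s-\langle\bar g,\cdot\rangle$ is $\zeta$-Lipschitz on the ball.

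(iv) Let $S\supseteq\mathrm{fl}(\Delta,0)\cup\mathrm{fl}(\Delta,1)$ and $\tilde v=(z(\Delta,1)-z(\Delta,0))/\delta$. Then
$$\|\tilde v-v\|\le C(\|\omega_S\|+\delta),\qquad|F(\Delta)-\delta\,b^\top\mathbf D\iota|\le C\delta(\|\omega_S\|^2+\delta).$$

**Proof of Theorem 3.1.** Use the inputs $\xi_s/\|\xi_s\|$ with the losses $y\mapsto\pm\frac{L\|\xi_s\|}{2\sqrt d}\sum_iy_i$. By homogeneity, each output coordinate runs OGD on the losses $\pm\phi_s$ with steps $\eta_tL\sqrt m/(2\sqrt d)$, which we rename $\eta_t$. After a union bound over coordinates, it suffices to prove regret $c\delta\tau T$ for these scalar losses.

*The sequence.* An update has the form $\Delta_{t+1}=\pi_t(\Delta_t-\eta_tg_t)$, with $\pi_t\in(0,1]$ and $g_t=\pm\nabla\phi_s(\Delta_t)$. Since $\|g_t\|\ge1/4$ and both iterates lie in the ball,
$$\pi_t\eta_t\le\bar\eta_t:=\min(\eta_t,8\bar R).$$
Group the rounds into $n=\lfloor T/2\rfloor$ consecutive pairs, giving a leftover round the zero loss. Each pair has $\bar\eta$-weight at most $16\bar R\le\Lambda$. Cut the pairs greedily into consecutive blocks of weight in $[\Lambda,2\Lambda]$, where the last block may be lighter.

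Let $Q=\lfloor\Gamma/(2\Lambda)\rfloor$. Choose a residue class modulo $Q$ of block indices whose blocks contain at most $n/Q$ pairs. In these *reset* blocks, every loss is $-\phi_0$. Every other pair receives $\phi_1$ followed by $-\phi_0$.

A maximal run of non-reset blocks has weight at most $\Gamma$. It starts at $0$ or just after a complete reset block, so it starts at a fresh point by Lemma 5.3. Lemma 5.2 gives $F(\Delta_t)\ge F(0)-C\delta^2$ throughout the run.

*One non-reset pair.* The learner's loss in rounds $t,t+1$ is $F(\Delta_t)+\phi_0(\Delta_t)-\phi_0(\Delta_{t+1})$. Put $q=\Delta_t-\Delta_{t+1}$ and suppose $\eta_t>0$, since otherwise $q=0$. If $\pi_t<1$, then $\|\Delta_{t+1}\|\ge\|\Delta_t\|$, which gives $\langle\Delta_{t+1},-q\rangle\ge\|q\|^2/2$. So for every value of $\pi_t$,
$$\eta_t\langle g_t,q\rangle=\|q\|^2+(\pi_t^{-1}-1)\langle\Delta_{t+1},-q\rangle\ge\frac{\|q\|^2}{2\pi_t}.$$
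By Lemma B.2(iii),
$$\phi_0(\Delta_t)-\phi_0(\Delta_{t+1})\ge\langle g_t,q\rangle-2\zeta\|q\|\ge-2\zeta^2\pi_t\eta_t\ge-16\zeta^2\bar R\ge-\delta^2 .$$
By Lemma 5.1, the regret of this pair against $\Delta^*$ is at least $c\delta\tau-C\delta^2$. For small $\epsilon$ this is at least $c\delta\tau/2$.

*Resets.* Each reset pair has regret at least $-C\bar R$ against $\Delta^*$. Together they lower the regret by at most $Cn\bar R/Q\le Cn\delta^{5/2}\lambda^6\le n\delta^2$. At least $n/2$ pairs are not resets, and the claim follows. ∎

**Proof of Lemma 5.2.** Let $S_t$ be the union of $\mathrm{fl}(\Delta_i,s)$ over $i\le t$ and both $s$, with $S_{-1}=\emptyset$. We prove by induction on $n$ that
$$\|\omega_{S_n}\|\le C_0\sqrt\delta .\tag{B.1}$$
The lemma then follows from Lemma B.2(iv), because (B.1) also applies to the one-term sequence $\Delta_0=0$.

Write $S=S_n$. Once $\lambda\ge C_0$, the induction hypothesis and Lemma B.2(ii) give $\|\omega_S\|\le C\sqrt\delta\lambda$, with $C$ independent of $C_0$. Thus $|S|\le m\|\omega_S\|^2\le\delta\lambda^3m$, and (E3) applies to subsets of $S$.

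By freshness and Lemma B.2(iii), we can write $\Delta_t=\beta_t\bar g+u_t$, where
$$\|u_0\|\le\delta^{3/2},\qquad u_{t+1}=\pi_tu_t-\chi_t\big(J^\top e_t+O(\delta)\big).$$
Then $\|u_t\|\le\delta^{3/2}+C\delta/\lambda^2$, and so $|\beta_t|\le2(\bar R+\|u_t\|)\le\delta$.

Suppose $j\in S$ first flips at time $t_j$. Lemma B.2(i), at an input where this flip occurs, gives
$$|\bar z_j|\le\delta\omega_j+|(Ju_{t_j})_j|+|(M\rho_{t_j})_j|+|(r_{t_j})_j|.\tag{B.2}$$
We show that each of the last three terms has Euclidean norm $O(\delta^{3/2})$ over $j\in S$.

*The $Ju$ term.* For $t<t_j$, neuron $j$ lies outside $S_t$, which supports $e_t$. Unrolling the recursion and using (E3), the norm is at most
$$\|Ju_0\|+\sum_t|\chi_t|\big(\|K_{S\setminus S_t,\,S_t}\|\,\|e_t\|+C\delta\big)\le C\delta^{3/2}+C\Gamma\delta\lambda^3\le C\delta^{3/2}.$$

*The $r$ term.* Fix the input; summing over both inputs costs a factor of two. For a sequence of vectors put $\mathrm{var}(y)=\|y_0\|+\sum_t\|y_{t+1}-y_t\|$. This bounds the norm of $(\max_t|y_{t,j}|)_j$.

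If $y_{t+1}=\pi_ty_t+h_t$, telescoping gives $\sum_t(1-\pi_t)\|y_t\|\le\|y_0\|+\sum_t\|h_t\|$. Therefore
$$\mathrm{var}(y)\le2\|y_0\|+2\sum_t\|h_t\|.\tag{B.3}$$
Applied to $\Delta_t$, this gives $\mathrm{var}(r)\le C\delta\,\mathrm{var}(\Delta)\le C\delta(\bar R+\Gamma)\le C\delta^{3/2}$.

*The $M\rho$ term.* We have $\|(J\nabla\phi_s)_S\|\le\|\omega_S\|+C\zeta\le C\sqrt\delta\lambda$. By (B.3),
$$\mathrm{var}((J\Delta)_S)\le C\bar R+C\Gamma\sqrt\delta\lambda\le C\delta/\lambda^2 .$$
Each $\rho_t$ is supported on $S$, and its $j$-th coordinate is a 1-Lipschitz function of $z_j$. Lemma B.2(i) and (E3) give
$$\mathrm{var}(\rho)\le\|\rho_0\|+\mathrm{var}((J\Delta)_S)+\kappa\,\mathrm{var}(\rho)+\mathrm{var}(r).$$
As $\kappa\le1/2$, we get $\mathrm{var}(\rho)\le C\delta/\lambda^2$. Hence $\mathrm{var}((M\rho)_S)\le\kappa\,\mathrm{var}(\rho)\le C\delta^{3/2}$.

Now (B.2) yields $\|\bar z_S\|\le\delta\|\omega_S\|+C\delta^{3/2}$. Substituting in (E2) gives $\|\omega_S\|\le\frac12\|\omega_S\|+C\sqrt\delta$. The constant does not depend on $C_0$, which closes the induction. ∎

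**Proof of Lemma 5.1.** Take a set $I$ of neurons as in (E4), with $c\tau m\le|I|\le\tau m/4$. Change only layer $H$, by
$$\frac{2\tau}{\sqrt m}\,\mathbf 1_I\,\frac{(\bar x^{H-1})^\top}{\|\bar x^{H-1}\|^2}.$$
This defines $\Delta^*$, and $\|\Delta^*\|\le\tau^{3/2}=R$.

At $\Delta=0$, (B.1) and Lemma B.2(iv) give $\|\tilde v-v\|\le C\sqrt\delta$. So up to error vectors of norm $C\delta^{3/2}$, the preactivations of $j\in I$ on the two inputs are $\bar z_j$ and $\bar z_j+\delta v_j$ before the change, and both grow by $2\tau/\sqrt m$. For $\epsilon\le1/4$ these values are nonpositive before the change and positive after it. No other neuron changes, so
$$F(\Delta^*)-F(0)\le\delta\sum_{j\in I}\alpha_jv_j+C\|\alpha_I\|\delta^{3/2}\le-c\delta\tau+C\sqrt\epsilon\,\delta\tau .$$
Take $\epsilon$ small. ∎

**Proof of Lemma 5.3.** Unrolling the updates gives $\Delta_n=P\Delta_0+\sum_tc_t\nabla\phi_0(\Delta_t)$, where $P=\prod_t\pi_t$ and $c_t\ge P\eta_t$. Put $\beta=\sum_tc_t$. By Lemma B.2(iii), $\beta(1/2-\zeta)\le2\bar R$. Hence $\beta\le8\bar R$ and $P\le8\bar R/\Lambda$. Therefore
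$$\|\Delta_n-\beta\bar g\|\le8\bar R^2/\Lambda+8\bar R\zeta\le\tfrac12\delta^{3/2}+C\delta^2\lambda^2\le\delta^{3/2}.\qquad∎$$

**Proof of Theorem 4.1.** Present $\phi_1$ or $-\phi_0$ with equal probability, scaled as in the proof of Theorem 3.1. Let $S=\{j:|\bar z_j|\le\frac32\delta\omega_j\}$. By (E2), $\|\omega_S\|\le C\sqrt\delta$, so $|S|\le C\delta m$. Except with probability $Ce^{-cm}$, at least $cm$ neurons outside $S$ have $\bar z_j>0$ and $a_j\ge1$, and likewise with $a_j\le-1$.

We show by induction on time that no neuron outside $S$ flips. If none has flipped so far, the inactive ones have $\mathcal G_j=0$ and have not moved. The active ones have $\mathcal G_j=a_j\mathcal G$ for a common list $\mathcal G$.

By averaging, each of the two groups above contains a row with $\|\Delta_i\|\le C\bar R/\sqrt m$. Since $b=\alpha$ when $H=1$, balance gives
$$\|\Delta_j\|\le C\max(1,|a_j|)\,\bar R/\sqrt m\le C\bar R\,\omega_j\qquad(j\notin S).$$
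Hence $|z_j-\bar z_j|\le(\delta+C\bar R)\omega_j<|\bar z_j|$ on both inputs, which completes the induction.

Lemma B.2(iv) now gives $|F(\Delta_t)-F(0)|\le C\delta^2$ at all times. The expected regret of round $t$ against $\Delta^*$ is $\frac12\mathbb E[F(\Delta_t)-F(\Delta^*)]\ge c\delta\tau$. ∎

### B.1 Auxiliary lemmas

**Proof of Lemma B.1.**

*(E1) and (E4).* The upper bounds on $W^h$, $Ae_2$ and $\alpha$ are standard Gaussian estimates. Put $y^0=Ae_2$ and $y^h=D^hW^hy^{h-1}$, so that $v^h=W^hy^{h-1}$.

By the symmetry of Gaussian rows, the Gram matrix of $(\bar x^h,y^h)$ has conditional mean equal to that of $(\bar x^{h-1},y^{h-1})$. Bernstein's inequality, applied layer by layer, keeps these matrices entrywise within $1/10$ of $2I$, except with probability $Ce^{-cm}$. With a similar probability, $\|\bar g\|\ge\|D^Ha\|/\sqrt m\ge1/2$.

Given the lower layers, the triples $(\sqrt m\bar z_j,\sqrt mv_j,a_j)$ in layer $H$ are i.i.d. centered Gaussians with covariance spectrum in $[1,5]$. Each falls in the box of (E4) with probability at least $c\tau$, and Chernoff's bound gives (E4).

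*(E2).* Condition on $Ae_1$ and all $W^h$, subject to their bounds in (E1). The vectors $b$, $v$ and $J\bar g=K\mathbf D\alpha$ are then linear images of the standard Gaussian vector $(a,\sqrt{m/2}\,Ae_2)$, under maps of norm at most $C/\sqrt m$. So
$$\Phi=\big\|\big(\omega-|\bar z|/(2\delta)\big)_+\big\|$$
is a $C/\sqrt m$-Lipschitz function of that vector. Each $\sqrt m\,\omega_j$ is sub-Gaussian, so $\mathbb E\Phi^2\le\frac Cm\sum_j\exp(-cm\bar z_j^2/\delta^2)$.

Given the earlier layers, the summands within a layer are independent, lie in $[0,1]$, and have mean at most $C\delta$. Their total is at most $C\delta m$, except with probability $Ce^{-c\delta m}$. Gaussian concentration then gives $\Phi\le C\sqrt\delta$ with the same failure probability. The triangle inequality gives (E2).

*(E3).* The block $M^{hk}$ vanishes for $h\le k$. The matrix $K$ is symmetric, with
$$K^{hk}=\sum_{l\le\min(h,k)}\|\bar x^{l-1}\|^2G^{hl}(G^{kl})^\top,\qquad G^{hh}=I,\qquad G^{hl}=W^hD^{h-1}G^{h-1,l}\quad(l<h).$$
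So for $h>k$, both $M^{hk}$ and $K^{hk}$ have the form $W^hX$. Also $K^{hh}$ is a multiple of the identity plus $W^hX(W^h)^\top$. In each case $X$ depends only on earlier layers.

Disjoint sets of rows of $W^h$ are independent. Hence every required block submatrix, or its transpose, has the form $W^h_IX'$. Here $X'$ is independent of the rows $W^h_I$ and has norm at most $C$ on (E1). Both $|I|$ and the number of columns of $X'$ are at most $n=\delta\lambda^3m$.

Given such an $X'$, the product has norm at most $C(\sqrt n+t)/\sqrt m$, except with probability $e^{-t^2/2}$. There are at most $\exp(Cn\log(1/\delta))$ choices of index sets. Take $t=C\sqrt{n\log(1/\delta)}$ and sum over blocks. The resulting bound $C\sqrt{\delta\lambda^3\log(1/\delta)}$ is at most $\kappa$. ∎

**Proof of Lemma B.2.** By (E1), the activations are $C$-Lipschitz in $\Delta$, and $\|x^h-\bar x^h\|\le C(\delta+\bar R)\le C\delta$.

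(i) Use $\sigma(z)-\sigma(\bar z)=\mathbf D(z-\bar z)+\rho$ in the forward recursion. This gives
$$(I-\mathbf{WD})(z-\bar z)=s\delta\iota+U\Delta+\mathbf W\rho+\big(\Delta^h(x^{h-1}-\bar x^{h-1})\big)_h .$$
The last term is $C\delta$-Lipschitz in $\Delta$ and vanishes at $0$. Multiply by $G$.

(ii) Put $y=z-\bar z-s\delta v$. An unflipped neuron has $\rho_j=0$. A flipped neuron has $|\bar z_j|+|\rho_j|=|z_j-\bar z_j|\le\delta\omega_j+|y_j|$. Applying (E2) to the flipped set $S$ of layer $h$ gives
$$\delta\|\omega_S\|+\|\rho^h\|\le C(\delta^{3/2}+\|y^h\|).$$
By (i), $\|y^h\|\le C(\bar R+\sum_{k<h}\|\rho^k\|)$. Induct on $h$, using $\bar R\le\delta^{3/2}\lambda$.

(iii) Let $\mathbf W',\mathbf D',b'$ be the analogues of $\mathbf W,\mathbf D,b$ at $(\Delta,\xi_s)$. Then
$$(I-\mathbf W'^\top\mathbf D')(b'-b)=(\mathbf W'^\top\mathbf D'-\mathbf W^\top\mathbf D)\,b,$$
so $\|b'-b\|\le C(\|b_{\mathrm{fl}(\Delta,s)}\|+\bar R)$. By (ii), the vector $e=(\mathbf D'-\mathbf D)b'$ has the stated support and norm.

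The backpropagated vector $g'=\mathbf D'b'$ satisfies $(I-\mathbf D\mathbf W^\top)g'=\mathbf D\alpha+e+O(\bar R)$. Hence
$$\nabla\phi_s=U^\top g'+O(\delta)=\bar g+J^\top e+O(\delta).$$
Along a segment in $\Delta$, the preactivations are piecewise polynomial. On each of finitely many pieces the activation pattern is constant and backpropagation gives the derivative. Integrating proves the Lipschitz claim.

(iv) Write $\sigma(z(\Delta,1))-\sigma(z(\Delta,0))=\delta\tilde{\mathbf D}\tilde v$. Here $\tilde{\mathbf D}$ is diagonal with entries in $[0,1]$ and agrees with $\mathbf D$ outside $S$. Then $\tilde v=\iota+\mathbf W\tilde{\mathbf D}\tilde v+O(\bar R)$, so
$$(I-\mathbf W\tilde{\mathbf D})(\tilde v-v)=\mathbf W(\tilde{\mathbf D}-\mathbf D)v+O(\bar R).$$
This gives the first bound. Using $\alpha=b-\mathbf W^\top\mathbf Db$,
$$F(\Delta)/\delta=\alpha^\top\tilde{\mathbf D}\tilde v=b^\top\mathbf D\iota+b^\top(\tilde{\mathbf D}-\mathbf D)\tilde v+O(\bar R).$$
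The middle term has absolute value at most $\|b_S\|\,\|\tilde v_S\|\le C(\|\omega_S\|^2+\delta)$, which gives the second bound. ∎
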